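# On the role of the observation window for linear functionals of infinitely divisible moving averages with box kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine minimax exponents for estimating a linear functional $\langle v,uv_0\rangle$, $u(z)=z$, of the Lévy density $v_0$ from $n$ lattice observations of a moving average random field on $\mathbb R^d$. The kernel is the indicator of a cube whose side is an integer number $m\ge2$ of lattice steps, and the integrator is nonnegative without drift. The function $uv_0$ has Sobolev smoothness $s>1/2$, decays exponentially and is at most $c$ at the origin. The test function $v$ vanishes near the origin and has a power singularity of Sobolev index $r$. On cubes the minimax risk is $n^{-\rho+o(1)}$ with
$$\rho=\min\Big\{\frac12,\ \frac{s+r}{2s+2c},\ \frac{s+r}{d\min\{c,2\}}\Big\}.$$
The last term is an edge effect that no estimator can remove. Along the least favourable regularly growing windows the exponent is $\min\{1/2,(s+r)/(2s+2^{d+1}c)\}$. So the exponent can depend on the shape of the window, although the field is $m$-dependent.

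## 1 Introduction

Let $\Lambda$ be a stationary, independently scattered, infinitely divisible random measure on $\mathbb R^d$ with Lévy density $v_0$. A known kernel $f$ with compact support defines the moving average
$$X(t)=\int_{\mathbb R^d}f(t-x)\,\Lambda(dx),\qquad t\in\mathbb R^d .$$
Given $X$ on a set $W$ of $n$ lattice points, Roth [15] estimates $\mathcal Lv=\langle v,uv_0\rangle$, where $u(z)=z$. He obtains the rate $n^{-1/2}$ and a central limit theorem along every regularly growing sequence of windows. His conditions require a smooth test function $v$ and a slowly decaying characteristic function of $X(0)$.

For Lévy processes the limits of such results are well understood. Rates, lower bounds and information bounds are given in [10, 12, 17, 18]. Nickl and Reiß [14] estimate tail masses of the Lévy measure at rate $n^{-1/2}$ for Gamma increments with shape below $1/2$, and they point out that this threshold is sharp. For moving averages, the estimators of [2, 6, 11, 15] are built from the marginal law of $X(0)$. We know of no published lower bound that identifies how much information the overlap of the observations destroys when their joint law may be used.

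In this paper we answer this question for box kernels of integer side $m\ge2$ and nonnegative integrators of Gamma type, under Assumptions 3.1 and 3.2 below. Let $c$ bound the shape parameter per lattice cell, let $s$ be the smoothness of $uv_0$, and let $r$ be that of $v$. The mean bound of order $n^{-1/2}$ in [15] needs $r>m^dc+1/2$. Apart from cases of equality, we show the following.

* The rate $n^{-1/2}$ is attainable along all regularly growing windows if and only if $r>2^dc$.
* It is attainable on cubes if and only if $r>c$ and $2(s+r)>d\min\{c,2\}$.

We also find the exact exponents when these conditions fail.

The dimension enters on cubes for the following reason. A cube of side $N$ determines the masses of the lattice cells up to about $N^{d-1}$ incidental parameters in the sense of Neyman and Scott [13]. These can be resolved at the scale $N^{-1/\min\{c,2\}}$, and they hide finer features of $v_0$, although $N^d$ observations are available. This differs from the edge effect in spectral estimation found by Guyon [8], which is a bias that tapering reduces [5].

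Section 2 contains notation and describes the null space of the observation map. The main results are stated and discussed in Section 3. Sections 4 and 5 prove the upper and the lower bounds. Two technical proofs are given in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We write $\mathcal Fg(t)=\int e^{itz}g(z)\,dz$ for the Fourier transform and $H^s$ for the $L^2$-Sobolev space on $\mathbb R$. The total variation norm of a signed measure $\mu$ is $\|\mu\|$, and $\Pi\mu$ is its image under a map $\Pi$. Densities are identified with measures. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors.

Put $D_N=\{1,\dots,N\}^d$. A *line* is a set of $N$ points of $D_N$ that differ in one coordinate only. A *Bernoulli$(q)$ set* contains each point independently with probability $q$. The unit array at $x$ is $\delta_x$.

### 2.2 Regularly growing sets

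For finite $W\subset\mathbb Z^d$, let $\partial W$ be the set of lattice points at $\|\cdot\|_\infty$-distance one from $W$. A sequence of windows is *regularly growing* if $|W|\to\infty$ and $|\partial W|/|W|\to0$; see [3].

### 2.3 Box kernels and their null space

Fix an integer $m\ge2$ and let $f$ be the indicator of $(-m,0]^d$. We take the mesh size to be one; a mesh $\Delta$ with a box of side $m\Delta$ only multiplies $v_0$ by $\Delta^d$. The observations are
$$Y_j=X(j)=\sum_{x\in j+\{0,\dots,m-1\}^d}Z_x,\qquad Z_x=\Lambda\big(x+[0,1)^d\big),$$
where the cell masses $Z_x$ are i.i.d.

Let $N\ge m$. The sample on $D_{N-m+1}$ is $Y=\Pi Z$, where $Z=(Z_x)_{x\in D_N}$ and $\Pi$ is the $d$-th tensor power of the one-dimensional moving sum. The null space of that moving sum consists of the $m$-periodic sequences with zero sum over a period. Hence $\mathcal N=\ker\Pi$ is spanned by the arrays that equal such a sequence on one line and vanish elsewhere. In particular, for each cell $x$ and direction $i$, the space $\mathcal N$ contains the *line array*
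$$\nu_y=\cos\big(2\pi(y_i-x_i)/m\big)\,\mathbf 1\{y_l=x_l\text{ for all }l\ne i\}.\tag{2.1}$$
It satisfies $\nu_x=\|\nu\|_\infty=1$.

## 3 Minimax rates for the linear functional

### 3.1 The setting

Write $k=uv_0$. We assume that $\Lambda$ is nonnegative without drift, so that
$$\varphi(t)=\mathbb Ee^{itZ_0}=\exp\int_0^\infty(e^{itz}-1)\frac{k(z)}z\,dz,$$
and we put $k=0$ on $(-\infty,0]$. Fix $c>0$, $s>1/2$ and $r>0$, and let $c_*=\min\{c,2\}$.

**Assumption 3.1.** The function $k$ belongs to the class $\mathcal K$ defined by the following conditions:

1. on $(0,\infty)$, $k$ agrees with some $\bar k$ satisfying $\|\bar k\|_{H^s}\le R$;
2. $k(0+)\le c$;
3. $0\le k(z)\le Re^{-z}$ for $z>0$.

The constant $R$ is so large that $k_0(z)=ce^{-z}$, which corresponds to the Gamma random measure, satisfies these conditions with $R/2$.

**Assumption 3.2.** The real test function $v$ satisfies:

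1. $v=0$ on $(-\infty,1/2]$, and $v\in H^{r'}$ for all $r'<r$;
2. $zv(z)=(z-1)^{r-1/2}\mathbf 1\{z>1\}$ in a neighbourhood of $1$.

Condition (2) makes $r$ the exact Sobolev index of $v$. It is used only for the lower bounds. The minimax risk is
$$\mathcal R(W)=\inf_{\hat{\mathcal L}}\sup_{k\in\mathcal K}\mathbb E_k\big|\hat{\mathcal L}-\langle v,k\rangle\big|,$$
where the infimum runs over all measurable functions of $(Y_j)_{j\in W}$.

The following standard facts are proved in the Appendix.

**Lemma 3.3.** *Uniformly in $k\in\mathcal K$, we have $|\varphi(t)|\gtrsim(1+|t|)^{-c}$ and $\mathbb P(Z_0\le h)\gtrsim h^c$ for $0<h\le1$. Each moment of $Z_0$ is bounded on $\mathcal K$.*

### 3.2 Main results

Assumptions 3.1 and 3.2 are in force from now on, $f$ is the box kernel of Section 2.3, and $n=|W|$.

**Theorem 3.4.** *Let*
$$\rho_{\rm reg}=\min\Big\{\frac12,\ \frac{s+r}{2s+2^{d+1}c}\Big\}.$$

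*(a) Along every regularly growing sequence, $\mathcal R(W)\le n^{-\rho_{\rm reg}+o(1)}$. If $r>2^dc$, then $\mathcal R(W)\asymp n^{-1/2}$.*

*(b) There is a regularly growing sequence, consisting of unions of separated cubes, along which $\mathcal R(W)=n^{-\rho_{\rm reg}+o(1)}$.*

**Theorem 3.5.** *Let*
$$\rho_{\rm cube}=\min\Big\{\frac12,\ \frac{s+r}{2s+2c},\ \frac{s+r}{dc_*}\Big\}.$$
*Then $\mathcal R(D_N)=n^{-\rho_{\rm cube}+o(1)}$ as $N\to\infty$. If $r>c$ and $2(s+r)>dc_*$, then $\mathcal R(D_N)\asymp n^{-1/2}$.*

### 3.3 Discussion and examples

**Remark 3.6.** (a) For the Gamma random measure, the characteristic function of $X(0)$ has modulus $(1+t^2)^{-m^dc/2}$. Under Assumption 3.2, the integrability condition of [15, Theorem 3.7] therefore forces $r>m^dc+1/2$. By Theorem 3.4, the threshold for the rate $n^{-1/2}$ on regularly growing windows can be lowered to $2^dc$ and no further. In particular it does not depend on $m$.

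(b) The first two terms of $\rho_{\rm cube}$ give the exponent for directly observed cells, that is, for a Lévy process; compare [18, Proposition 3]. For $d\le2$ the third term is never the smallest, so on cubes the overlap costs nothing in the exponent. For every $d\ge3$ it can be the smallest, for example if $c=2$, $s=3/4$ and $r=1/2$. For fixed $c,s,r$ it is the smallest for all large $d$.

(c) On the critical boundaries, and in the nonparametric regimes, the theorems determine the risk only up to a factor $n^{o(1)}$. We do not study limit laws.

**Example 3.7 (Tail masses).** The function $v(z)=z^{-1}\mathbf 1\{z>1\}$ gives $\mathcal Lv=\int_1^\infty v_0$ and satisfies Assumption 3.2 with $r=1/2$. The rate $n^{-1/2}$ holds along all regularly growing windows if $2^dc<1/2$, and fails along some of them if $2^dc>1/2$. For the Gamma measure, the decay condition in [15, Assumption 3.1(5)] reads $m^dc<1/2$. So for $m=2$ that condition marks the exact threshold for tail masses.

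Now take $c=2/5$ and $s=1$. For $d=2$ the rate is $n^{-1/2}$ on squares, but $n^{-15/52+o(1)}$ on the windows of Theorem 3.4(b). On cubes the rate is $n^{-1/2}$ exactly for $d\le7$.

## 4 Proof of the upper bounds

### 4.1 Estimation under small unknown shifts

We use the spectral estimator of [4, 14, 15] and its usual linearization. It was observed in [14, 15] that this estimator is insensitive to a drift. We need the same for small shifts that vary between observations.

Let $a\ge1$ and $b\ge0$ be integers and put $\alpha=(a+b)c$. Suppose that we observe $V_j=\xi_j+\eta_j$, $j=1,\dots,n$. Here the $\xi_j$ are i.i.d. with characteristic function $\varphi(t)^a\varphi(-t)^b$, and the $\eta_j$ are unknown constants. Let $\kappa$ be smooth and even, with $\mathbf 1_{[-1/2,1/2]}\le\kappa\le\mathbf 1_{[-1,1]}$. Define
$$\hat\psi(t)=\frac1n\sum_je^{itV_j},\qquad\hat\theta(t)=\frac1n\sum_jV_je^{itV_j},$$
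$$\hat{\mathcal L}=\frac1{2\pi a}\int\overline{\mathcal Fv(t)}\,\kappa(t/T)\,\frac{\hat\theta(t)}{\hat\psi(t)}\mathbf 1\{|\hat\psi(t)|>n^{-1/2}\}\,dt .$$

**Proposition 4.1.** *Let $0<r'<r$, $1\le T\le n^{1/(2s+2\alpha)}$ and $\max_j|\eta_j|\le1/(4T)$. Then, for large $n$ and uniformly in $k\in\mathcal K$, $T$ and $(\eta_j)$,*
$$\mathbb E|\hat{\mathcal L}-\langle v,k\rangle|\lesssim n^{-1/2}+T^{-s-r'}.$$

*Proof.* Put $\psi=\mathbb E\hat\psi$, $\theta=\mathbb E\hat\theta=-i\psi'$ and $\varphi_\eta(t)=n^{-1}\sum_je^{it\eta_j}$. For complex $|t|\le2T$ we have $|\varphi_\eta(t)-1|\le e^{1/2}-1<2/3$. So $g_\eta=-i\varphi_\eta'/\varphi_\eta$ is holomorphic and $O(1/T)$ on this disc. Cauchy's estimates give $|g_\eta^{(l)}|\lesssim T^{-1-l}$ on $[-T,T]$ for each $l$. With $\tilde k(z)=ak(z)-bk(-z)$, we have on $[-T,T]$
$$|\psi(t)|\gtrsim(1+|t|)^{-\alpha},\qquad g:=\theta/\psi=\mathcal F\tilde k+g_\eta .$$
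The function $g$ is uniformly bounded in $L^\infty[-T,T]$ and in $L^2[-T,T]$.

*Bias.* Let $K_T=\mathcal F^{-1}[\kappa(\cdot/T)]$. If the truncated ratio in $\hat{\mathcal L}$ is replaced by $g$, we obtain
$$a^{-1}\langle v,K_T*\tilde k\rangle+a^{-1}\big\langle v,\mathcal F^{-1}[\kappa(\cdot/T)g_\eta]\big\rangle .$$
Integration by parts shows that $K_T(z)$ and $\mathcal F^{-1}[\kappa(\cdot/T)g_\eta](z)$ are $O(T^{1-l}|z|^{-l})$ for every $l$. The function $a^{-1}\tilde k-\bar k$ is bounded in $L^2$ and vanishes on $(0,\infty)$, while $v$ vanishes on $(-\infty,1/2]$. Hence the display equals $\langle v,K_T*\bar k\rangle+O(T^{1-l})$ for every $l\ge2$. By Plancherel's identity, $\langle v,K_T*\bar k\rangle$ differs from $\langle v,\bar k\rangle=\langle v,k\rangle$ by $O(T^{-s-r'})$.

*Remainder term.* Let $\Theta=(\hat\theta-\theta)/\psi$ and $\Phi=(\hat\psi-\psi)/\psi$. For $|t|\le T$, the Marcinkiewicz–Zygmund inequality bounds each $L^q(\mathbb P)$-norm of $\Theta(t)$ and $\Phi(t)$ by a multiple of
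$$n^{-1/2}(1+|t|)^\alpha\lesssim n^{-s/(2s+2\alpha)}.$$
On $\{|\Phi|\le1/2\}$ the truncation is inactive for large $n$, and
$$\hat\theta/\hat\psi=g+(\Theta-g\Phi)+O(|\Theta|^2+|\Phi|^2).$$
The complementary event has probability $O(n^{-3})$, and the truncated ratio has $L^2(\mathbb P)$-norm $O(n^{1/2})$. So the truncated ratio differs from $g+\Theta-g\Phi$ by $O(n^{-1}(1+|t|)^{2\alpha})$ in mean. Put
$$\Gamma=\big\|(1+|t|)^\alpha\mathcal Fv\big\|_{L^2[-T,T]}\lesssim1+T^{\alpha-r'}.$$
By the Cauchy–Schwarz inequality the remainder contributes $O(n^{-1}T^{\alpha+1/2}\Gamma)$. This is $O(n^{-1/2}\Gamma)$ because $s>1/2$.

*Main stochastic term.* Let $G=\overline{\mathcal Fv}\,\kappa(\cdot/T)/\psi$, so that $\|G\|_2\lesssim\Gamma$. Up to a constant factor, the contribution of $\Theta-g\Phi$ is the centred average of the independent variables
$$\xi_j\mathcal FG(V_j)+\eta_j\mathcal FG(V_j)-\mathcal F[gG](V_j).$$
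The last two summands are $O(\Gamma)$ by the Cauchy–Schwarz inequality. For the first, let $P$ be the law of $\xi_1$. Differentiating its characteristic function twice gives
$$z^2P(dz)=(u\tilde k+\tilde k*\tilde k)*P,$$
which has a bounded density. Hence $\mathbb E|\xi_j\mathcal FG(\xi_j+\eta_j)|^2\lesssim\Gamma^2$, and the main term is $O(n^{-1/2}\Gamma)$ in mean. Finally, $n^{-1/2}T^{\alpha-r'}\le T^{-s-r'}$. ∎

### 4.2 Regularly growing windows

Differencing in every direction gives
$$V_j:=\sum_{\epsilon\in\{0,1\}^d}(-1)^{\epsilon_1+\dots+\epsilon_d}Y_{j+\epsilon}=\sum_{\epsilon\in\{0,1\}^d}(-1)^{\epsilon_1+\dots+\epsilon_d}Z_{j+m\epsilon}.$$
This variable is observed for all but at most $2^d|\partial W|$ sites $j\in W$. Among these sites keep the largest residue class modulo $(m+1)\mathbb Z^d$. We obtain $n'\asymp n$ independent variables. Proposition 4.1 with $a=b=2^{d-1}$, $\eta_j=0$ and $T=(n')^{1/(2s+2^{d+1}c)}$ gives the upper bounds of Theorem 3.4, since $r'<r$ is arbitrary.

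### 4.3 Recovering the cells on a cube

Nearly empty cells restrict the unknown null vector from one side. The next lemma shows that slightly more than one such cell per line is enough. Its proof is a one-sided variant of the golfing scheme of Gross [7].

**Lemma 4.2.** *Let $0<\delta<1$, let $m$ divide $N$, and let $\Omega\subset D_N$ be a Bernoulli set with parameter at least $N^{\delta-1}$. There is a constant $C=C(d,m,\delta)$ such that, with probability $1-O(N^{-d})$, every $\nu\in\mathcal N$ with $\nu\ge-1$ on $\Omega$ satisfies $\max_x\nu_x\le C$.*

*Proof.* Let $(Q_iz)_x=\frac mN\sum_yz_y$, where $y$ runs over the cells with $y_i\not\equiv x_i\pmod m$ on the line through $x$ in direction $i$. The $Q_i$ commute, and $I+Q_i$ annihilates the generators of $\mathcal N$ in direction $i$. Thus $A=\prod_i(I+Q_i)-I$ satisfies
$$A\nu=-\nu\qquad(\nu\in\mathcal N).\tag{4.1}$$
The matrix $A$ is symmetric and nonnegative, with zero diagonal and row sums $m^d-1$. If $x$ and $y$ differ in $j$ coordinates, then $A_{xy}\le(m/N)^j$. It follows that $A$ has norm at most $m^d$ on $\ell^1$ and on $\ell^2$, and that $\|A\delta_x\|_2^2\le m^{d+1}/N$. By (4.1), also $\|\nu\|_\infty\le m^d\max_x\nu_x$ for $\nu\in\mathcal N$.

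Let $l=\lceil3d/\delta\rceil$ and $q=N^{\delta-1}/l$. By coupling we may assume that $\Omega$ contains independent Bernoulli$(q)$ sets $\Omega_1,\dots,\Omega_l$. Let $P_j$ be multiplication by $q^{-1}\mathbf 1_{\Omega_j}$. For a cell $e$, define nonnegative arrays $w_j$ by
$$w_0=\delta_e,\qquad z_j=A(I-P_j)Aw_{j-1},\qquad w_j=z_j^++Az_j^- .$$
For $\nu\in\mathcal N$, (4.1) gives
$$\langle w_{j-1},\nu\rangle=-\langle P_jAw_{j-1},\nu\rangle+\langle z_j,\nu\rangle,\qquad\langle z_j,\nu\rangle=\langle w_j,\nu\rangle .$$
The array $P_jAw_{j-1}$ is nonnegative and supported in $\Omega$. If $\nu\ge-1$ on $\Omega$, we obtain
$$\nu_e\le\sum_{j=1}^l\|P_jAw_{j-1}\|_1+m^dN^{d/2}\|w_l\|_2\max_x\nu_x.\tag{4.2}$$

By Chernoff's bound, with probability $1-O(N^{-d})$ every line meets every $\Omega_j$ in at most $2Nq$ cells. An axis-parallel section of dimension $i\ge1$ then contains at most $2N^iq$ cells of $\Omega_j$. So $P_jA$ has norm at most $2(m+1)^d$ on $\ell^1$. By induction on $j$, the norms $\|w_j\|_1$ and the sum in (4.2) are bounded by a constant.

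Since $\Omega_j$ is independent of $w_{j-1}$,
$$\mathbb E\big[\|z_j\|_2^2\,\big|\,w_{j-1}\big]\le q^{-1}\sum_x(Aw_{j-1})_x^2\,\|A\delta_x\|_2^2\lesssim N^{-\delta}\|w_{j-1}\|_2^2 .$$
Hence $\mathbb E\|w_l\|_2^2\lesssim N^{-3d}$. By Markov's inequality and a union bound, $m^dN^{d/2}\|w_l\|_2\le1/2$ holds for all $e$ with probability $1-O(N^{-d})$. Maximizing over $e$ in (4.2) proves the lemma. ∎

*Proof of the upper bounds in Theorem 3.5.* The risk decreases as the window grows. We may therefore use the cells $D_N$ with $2m$ dividing $N$. Fix $0<\delta<1$.

*Case $c<2$.* We use linear programming, as is common for one-sided errors [9, 16]. Draw a Bernoulli$(1/2)$ set $\mathcal T\subset D_N$ independently of the data. For $e\notin\mathcal T$ put
$$V_e=\sup\{z_e:\ \Pi z=Y,\ z\ge0\text{ on }\mathcal T\}.$$
Then $V_e=Z_e+\eta_e$, where
$$\eta_e=\sup\{\nu_e:\ \nu\in\mathcal N,\ \nu\ge-Z\text{ on }\mathcal T\}\in[0,\infty]$$
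depends only on $\mathcal T$ and $(Z_x)_{x\in\mathcal T}$. Let $h$ be a large constant multiple of $N^{(\delta-1)/c}$. By Lemma 3.3, we can apply Lemma 4.2 to $\Omega=\{x\in\mathcal T:Z_x\le h\}$. So with probability $1-O(N^{-d})$, all $\eta_e$ are $O(N^{(\delta-1)/c})$ and at least $N^d/4$ cells lie outside $\mathcal T$.

*Case $c\ge2$.* Let $\mathcal T=D_N\setminus D_{N/2}$. Define $Q_i'$ like $Q_i$, but with the sum restricted to $y_i>N/2$ and with the factor $2m/N$. Again $\prod_i(I+Q_i')$ annihilates $\mathcal N$. The mean $\bar Z$ of the cell masses over $\{N/2+1,\dots,N\}^d$ is a function of $Y$. Hence, for $e\notin\mathcal T$, we observe
$$V_e=\Big(\prod_i(I+Q_i')Z\Big)_e-(m^d-1)\bar Z=Z_e+\eta_e .$$
Here $\eta_e$ is a linear combination of $(Z_x)_{x\in\mathcal T}$ whose coefficients have sum zero and $\ell^2$-norm $O(N^{-1/2})$. The Marcinkiewicz–Zygmund inequality with a high moment gives $\max_e|\eta_e|\le N^{(\delta-1)/2}$ with probability $1-O(N^{-d})$.

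In both cases, condition on $\mathcal T$ and $(Z_x)_{x\in\mathcal T}$. Outside the exceptional event, Proposition 4.1 applies with $a=1$, $b=0$ and a deterministic
$$T\asymp\min\big\{n^{1/(2s+2c)},\ N^{(1-\delta)/c_*}\big\}.$$
Truncate the estimator to a bounded interval containing all values $\langle v,k\rangle$, and set it to zero if it is undefined. The exceptional event then costs $O(1/n)$, so the risk is $O(n^{-1/2}+T^{-s-r'})$. Averaging over $\mathcal T$ removes the randomization without increasing the risk. Both upper bounds follow by taking $\delta$ small and $r'$ close to $r$. ∎

## 5 Proof of the lower bounds

### 5.1 Two hypotheses

Let $p(z)\propto z^{c-1}e^{-z}$, $z>0$, be the density of $Z_0$ under $k_0$. Fix an integer $K\ge\max\{c,r\}$; constants may depend on it. The function $z^{r-1/2}\mathbf 1\{z>0\}$ is not a polynomial on $(-1,1)$. So there is $\chi\in C_c^\infty(-1,1)$ with $\int_0^1z^{r-1/2}\chi^{(K)}(z)\,dz=1$. Put
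$$w(z)=\varepsilon T^{1/2-s}\chi^{(K)}\big(T(z-1)\big),\qquad p_1=p+p*w=p\,(1+\sigma).$$

**Lemma 5.1.** *There are $\varepsilon_0,T_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $T\ge T_0$.*

*(a) $p_1$ is the density of $Z_0$ under some $k_1\in\mathcal K$ with $\langle v,k_1-k_0\rangle\ge\frac12\varepsilon T^{-s-r}$.*

*(b) $\sigma=0$ on $(0,1/2]$, $\ \|\sigma\|_\infty\le T^{-c}$, and $\int\sigma^2p\lesssim\varepsilon^2T^{-2s-2c}$.*

*(c) $p\sigma=F^{(K)}$ for a Schwartz function $F$ with $\|F\|_1\lesssim T^{-K}$.*

The proof is in the Appendix. Let $\mathbb P_0^W$ and $\mathbb P_1^W$ be the laws of the sample under $k_0$ and $k_1$. Le Cam's two-point method [19, Chapter 2] gives
$$\|\mathbb P_1^W-\mathbb P_0^W\|\le1\quad\Longrightarrow\quad\mathcal R(W)\ge\tfrac18\varepsilon T^{-s-r}.\tag{5.1}$$

The sample is a function of at most $m^dn$ cells. So the $\chi^2$-divergence of the two laws is at most $(1+\int\sigma^2p)^{m^dn}-1$. Take first $T=T_0$ and $\varepsilon$ a small multiple of $n^{-1/2}$. Then take $T=n^{1/(2s+2c)}$ and $\varepsilon$ a small constant. For every large window this gives
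$$\mathcal R(W)\gtrsim n^{-1/2}+n^{-(s+r)/(2s+2c)}.\tag{5.2}$$
The remaining lower bounds come from the null space. From now on $\varepsilon=\varepsilon_0$.

### 5.2 Averaging along a null vector

Let $\zeta=\zeta_0^{2K}$, where $\zeta_0$ is smooth and $\mathbf 1_{[1,\infty)}\le\zeta_0\le\mathbf 1_{[1/2,\infty)}$. For $0<h\le1$, define a probability density $p_h$ by
$$p\,\zeta(\cdot/h)=(1-\pi_h)\,p_h ,$$
so that $\pi_h\lesssim h^c$. We have $|p^{(j)}(z)|\lesssim(1+z^{-j})p(z)$. For $1\le j\le K$ and $0\le\beta<c_*$ it follows that
$$\int\frac{(p_h^{(j)})^2}{p_h}\lesssim\int_{h/2}^\infty(1+z^{-2j})p(z)\,dz\lesssim h^{\beta-2j}.\tag{5.3}$$
The last step uses $\beta\le2j$ and $\int z^{-\beta}p<\infty$.

**Lemma 5.2.** *Let $0\le\beta<c_*$, $e\in D_N$, and let $\nu\in\mathcal N$ satisfy $\nu_e=1$, $\|\nu\|_\infty\le B$ and $|\operatorname{supp}\nu|\le Bh^{-\beta}$. Let $\mu=\bigotimes_{x\in D_N}\mu_x$, where $\mu_e=p\sigma$, $\mu_x=p_h$ on $U=\operatorname{supp}\nu\setminus\{e\}$, and $\|\mu_x\|\le1$ for the other cells. Then*
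$$\|\Pi\mu\|\le C(Th)^{-K},$$
*where $C$ depends on $B$ and $\beta$ but not on $N$, $T$ or $h$.*

*Proof.* Since $\Pi z=\Pi(z-z_e\nu)$, it suffices to bound the image of $\mu$ under $z\mapsto z-z_e\nu$. This map leaves the coordinates outside $\operatorname{supp}\nu$ unchanged. Put $H(z)=\prod_{x\in U}p_h(z_x)$. On $\mathbb R^U$ the image has the density
$$\int F^{(K)}(t)H(z+t\nu)\,dt=(-1)^K\int F(t)\,(\partial_\nu^KH)(z+t\nu)\,dt .$$
Hence $\|\Pi\mu\|\le\|F\|_1\|\partial_\nu^KH\|_1$.

By Leibniz's rule, $\partial_\nu^KH=H\sum_IG_I$, where $I\subset U$ is the set of differentiated factors and $1\le|I|\le K$. Each $G_I$ is a combination of boundedly many products
$$\prod_{x\in I}\big(p_h^{(j_x)}/p_h\big)(z_x),\qquad j_x\ge1,\quad\sum_{x\in I}j_x=K,$$
with bounded coefficients. Under the density $H$ the factors are independent and centred, so the $G_I$ are orthogonal. By (5.3), $\int G_I^2H\lesssim h^{\beta|I|-2K}$. There are at most $(Bh^{-\beta})^l$ sets $I$ of size $l$. Therefore $\|\partial_\nu^KH\|_1^2\le\sum_I\int G_I^2H\lesssim h^{-2K}$. ∎

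### 5.3 The edge effect on cubes

The null vector in Lemma 5.2 has to avoid the cells whose law is not smooth at scale $h$. We construct it by peeling, in the spirit of collapsibility arguments for sparse random complexes [1].

**Lemma 5.3.** *Let $\delta>0$ and $e\in D_N$. Let $\Omega\subset D_N\setminus\{e\}$ be a Bernoulli$(q)$ set with $q\le N^{-1-\delta}$. There is $B=B(d,\delta)$ such that, with probability at least $1-BN^{1-d}$, some $\nu\in\mathcal N$ satisfies*
$$\nu_e=1,\qquad\nu=0\text{ on }\Omega,\qquad\|\nu\|_\infty\le B,\qquad|\operatorname{supp}\nu|\le BN .$$

*Proof.* Call two cells adjacent if they lie on a common line. Let $V$ be the connected component of $e$ in $\Omega\cup\{e\}$. At most $l!\,(dN)^l$ connected sets of size $l+1$ contain $e$. With $l_0=\lceil d/\delta\rceil$ we get
$$\mathbb P(|V|>l_0)\le l_0!\,(dNq)^{l_0}\lesssim N^{-d}.$$

A *core* is a nonempty set that meets no line in exactly one cell. A core meets at least two coordinate hyperplanes in each direction, and each nonempty section is a core in dimension $d-1$. By induction, a core has at least $2^d$ cells, and each nonempty section has at least $2^{d-1}$. Put $\tau(U)=\sum_{i=1}^d|\{x_i:x\in U\}|$. Then every core $U$ satisfies
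$$\tau(U)\le d\,2^{1-d}|U|\le|U|.$$
Adding a cell adjacent to a present one increases $\tau$ by at most one. So every connected set $U$ that contains a core also satisfies $\tau(U)\le|U|$.

For $l<l_0$, the number of sets $U\ni e$ with $|U|=l+1$ and $\tau(U)\le l+1$ is $O(N^{l+1-d})$, because $e$ fixes $d$ of the coordinate values. Each of them lies in $\Omega\cup\{e\}$ with probability $q^l\le N^{-l}$. Hence, with probability $1-O(N^{1-d})$, the set $V$ has at most $l_0$ cells and contains no core.

In that case we can list $V$ as $x^1,\dots,x^l$ and choose lines $\ell_j$ with $\ell_j\cap\{x^j,\dots,x^l\}=\{x^j\}$. Consider the line arrays (2.1) on $\ell_j$ that equal $1$ at $x^j$. Their restrictions to $V$ form a triangular matrix with unit diagonal and entries in $[-1,1]$. So a combination of them with bounded coefficients equals $\delta_e$ on $V$. It vanishes on $\Omega\setminus V$, since the lines $\ell_j$ do not meet this set. ∎

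*Proof of the lower bound in Theorem 3.5.* In view of (5.2), only the third term remains. Fix $\delta>0$, take $K\ge(d+1)/\delta$, and put
$$h=N^{-(1+\delta)/c_*},\qquad T=N^\delta/h,\qquad\beta=\frac{c_*}{1+\delta},\qquad q=N^{-1-\delta/2}.$$
Then $h^{-\beta}=N$ and $\pi_h+\|\sigma\|_\infty\lesssim h^c\le N^{-1-\delta}$. For large $N$, both $p$ and $p_1$ therefore dominate $(1-q)p_h$. So each of them is a mixture of $p_h$, with weight $1-q$, and another probability density.

By telescoping,
$$p_1^{\otimes D_N}-p^{\otimes D_N}=\sum_{e\in D_N}\mu^e,$$
where $\mu^e$ is a product with the factor $p\sigma$ at $e$ and with factors $p$ or $p_1$ elsewhere. Expand these factors as mixtures. Then $\mu^e$ becomes an average, over a Bernoulli$(q)$ set $\Omega\subset D_N\setminus\{e\}$, of products whose factors outside $\Omega\cup\{e\}$ equal $p_h$.

If $\Omega$ admits the null vector of Lemma 5.3, applied with $\delta/2$, we use Lemma 5.2. Otherwise we use the trivial bound $\|p\sigma\|_1\le\|\sigma\|_\infty$. Summing over $e$ gives
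$$\big\|\Pi p_1^{\otimes D_N}-\Pi p^{\otimes D_N}\big\|\lesssim N^d\big(N^{-\delta K}+N^{1-d}N^{-1-\delta}\big)\longrightarrow0 .$$
By (5.1),
$$\mathcal R(D_{N-m+1})\gtrsim N^{-(s+r)(\delta+(1+\delta)/c_*)}.$$
Since $\delta$ is arbitrary, Theorem 3.5 follows. ∎

### 5.4 Least favourable windows

Here the cube $D=D_N$ is fixed, and constants may depend on $N$. Probabilities and expectations refer to $Z\sim p^{\otimes D}$ and $Y=\Pi Z$.

Call $x\in U\subset D$ *free in $U$* if some $\nu\in\mathcal N$ equals $\delta_x$ on $U$. By duality, this means that $\lambda_x=0$ for all $\lambda\in\mathcal N^\perp$ supported in $U$. A free cell stays free in every subset of $U$ that contains it. Let $\operatorname{fr}(U)$ be the number of cells that are free in $U$.

**Lemma 5.4.** *Let $J,U\subset D$ be disjoint, and suppose that some cell of $J$ is not free in $J\cup U$. Then*
$$|U|+\operatorname{fr}(U)\ge2^{d+1}-2|J| .$$

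*Proof.* We first show that all $\lambda,\omega\in\mathcal N^\perp$ with $\operatorname{supp}\lambda\not\subset\operatorname{supp}\omega$ satisfy
$$|\operatorname{supp}\omega|+2\,|\operatorname{supp}\lambda\setminus\operatorname{supp}\omega|\ge2^{d+1}.\tag{5.4}$$
We use induction on $d$. For $d=0$ there is one cell, $\mathcal N=\{0\}$, and the claim is clear.

Let $d\ge1$, and let $\lambda^j,\omega^j$ be the sections at $x_d=j$. They belong to the space $\mathcal N^\perp$ for dimension $d-1$, and the left-hand side of (5.4) is additive over sections. The induction hypothesis with $\omega=0$ shows that a nonzero section has at least $2^{d-1}$ nonzero entries.

Choose $j_0$ with $\operatorname{supp}\lambda^{j_0}\not\subset\operatorname{supp}\omega^{j_0}$. This section contributes at least $2^d$. We are done if a second section has the same property, or if $\omega^j\ne0$ for two indices $j\ne j_0$. Otherwise there is $j_1\ne j_0$ such that $\lambda$ and $\omega$ vanish outside the sections $j_0,j_1$, and $\operatorname{supp}\lambda^{j_1}\subset\operatorname{supp}\omega^{j_1}$. Orthogonality to the line arrays in direction $d$ gives
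$$(\lambda^{j_0},\omega^{j_0})=-\cos\big(2\pi(j_1-j_0)/m\big)\,(\lambda^{j_1},\omega^{j_1}).$$
This contradicts the choice of $j_0$, and (5.4) follows.

By assumption, some $\lambda\in\mathcal N^\perp$ is supported in $J\cup U$ but not in $U$. Let $\omega$ be a generic element of $\mathcal N^\perp$ supported in $U$. Its support is the set of cells that are not free in $U$. Now (5.4) yields $|U|-\operatorname{fr}(U)+2(\operatorname{fr}(U)+|J|)\ge2^{d+1}$. ∎

For an integer $M\ge1$, partition $(0,\infty)$ into
$$I_0=(1/2,\infty),\qquad I_j=(2^{-j-1},2^{-j}]\quad(1\le j<M),\qquad I_M=(0,2^{-M}].$$
For $a\in\{0,\dots,M\}^D$, put $E_a=\prod_xI_{a_x}$ and $S_j=\{x:a_x\ge j\}$. The next lemma expresses that the data cannot confirm that a free cell is small.

**Lemma 5.5.** *Uniformly in $M$ and $a$, we have almost surely*
$$\mathbb P(Z\in E_a\mid Y)\lesssim2^{-c\sum_{j=1}^M\operatorname{fr}(S_j)}.$$

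*Proof.* Let $n_x$ be the number of $j\in\{1,\dots,M\}$ such that $x$ is free in $S_j$. Then $\sum_xn_x=\sum_{j=1}^M\operatorname{fr}(S_j)$. If $n_x\ge1$, these indices are $b_x,\dots,a_x$, where $b_x=a_x-n_x+1\ge1$. In that case choose $\nu^x\in\mathcal N$ equal to $\delta_x$ on $S_{b_x}$. Since $D$ has finitely many subsets, we can arrange $\|\nu^x\|_\infty\le B$ with $B=B(N)\ge1$.

Put $\gamma_x=2^{n_x}/(4B|D|)$ if $n_x\ge1$, and $\gamma_x=0$ otherwise. The linear map
$$\Psi z=z+\sum_{x:\,n_x\ge1}\gamma_xz_x\,\nu^x$$
satisfies $\Pi\Psi=\Pi$. If $y\ne x$ and $\nu^x_y\ne0$, then $a_y<b_x\le a_x$. So $\Psi$ is triangular when the cells are ordered by $a$, and $\det\Psi=\prod_x(1+\gamma_x)$.

Let $z\in E_a$. If $n_x\ge1$, then $\gamma_xz_x\le2^{-b_x}/(2B|D|)\le1$. If moreover $a_y<b_x$, then $2^{-b_x}\le\min\{z_y,1\}$. Hence
$$\big|(\Psi z)_y-(1+\gamma_y)z_y\big|\le\tfrac12\min\{z_y,1\}\qquad(y\in D).$$
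The explicit form of $p$ now gives $p((\Psi z)_y)\gtrsim(1+\gamma_y)^{c-1}p(z_y)$. For every Borel set $O$, a change of variables yields
$$\mathbb P(Y\in O)\ge\mathbb P\big(Z\in\Psi(E_a\cap\Pi^{-1}O)\big)\gtrsim\prod_x(1+\gamma_x)^c\ \mathbb P(Z\in E_a,\ Y\in O).$$
Since $1+\gamma_x\gtrsim2^{n_x}$, the lemma follows. ∎

**Proposition 5.6.** *Let $0<\vartheta<2s+2^{d+1}c$, and let $K$ be sufficiently large. For fixed $N$, the squared Hellinger distance between $\Pi p_1^{\otimes D}$ and $\Pi p^{\otimes D}$ is $o(T^{-\vartheta})$ as $T\to\infty$.*

*Proof.* Choose $\delta\in(0,1)$ with $2s+2^{d+1}c(1-\delta)>\vartheta$, and let $K>\vartheta/\delta$. Put $M=\lfloor(1-\delta)\log_2T\rfloor$ and $h=2^{-M}$, so that $Th\ge T^\delta$. Expand
$$p_1^{\otimes D}-p^{\otimes D}=\sum_{J,S}\mu_{J,S}.$$
The sum runs over disjoint $J,S\subset D$ with $J\ne\emptyset$. The product $\mu_{J,S}$ has the factors $p\sigma$ on $J$, $p\,(1-\zeta(\cdot/h))$ on $S$, and $p\,\zeta(\cdot/h)$ elsewhere.

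If some cell of $J$ is free in $J\cup S$, Lemma 5.2 with $\beta=0$ gives $\|\Pi\mu_{J,S}\|\lesssim T^{-\delta K}$.

Suppose that no cell of $J$ is free in $J\cup S$, and put $\sigma_J=\prod_{x\in J}\sigma(Z_x)$. The density of $\Pi\mu_{J,S}$ with respect to $\Pi p^{\otimes D}$ is bounded in modulus by
$$\sum_a\mathbb E\big[|\sigma_J|\mathbf 1_{E_a}(Z)\,\big|\,Y\big],$$
where $a$ runs over the indices with $a=0$ on $J$ and $a=M$ on $S$. For such $a$ and $1\le j\le M$ we have $S\subset S_j\subset D\setminus J$. So Lemma 5.4 applies to $J$ and $S_j$.

Since $\sum_xa_x=\sum_{j=1}^M|S_j|$, Lemma 5.1(b) gives
$$\mathbb E[\sigma_J^2\mathbf 1_{E_a}]\lesssim T^{-(2s+2c)|J|}\,2^{-c\sum_{j=1}^M|S_j|}.$$
The conditional Cauchy–Schwarz inequality and Lemmas 5.5 and 5.4 now yield
$$\begin{aligned}\mathbb E\Big[\mathbb E\big[|\sigma_J|\mathbf 1_{E_a}\,\big|\,Y\big]^2\Big]&\le\mathbb E[\sigma_J^2\mathbf 1_{E_a}]\ \big\|\mathbb P(Z\in E_a\mid Y)\big\|_\infty\\&\lesssim T^{-(2s+2c)|J|}\,2^{-c\sum_{j=1}^M(|S_j|+\operatorname{fr}(S_j))}\\&\le T^{-2s|J|}(Th)^{-2c|J|}\,h^{2^{d+1}c}\le T^{-2s}h^{2^{d+1}c}.\end{aligned}$$

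There are at most $(M+1)^{|D|}$ indices $a$, which is polylogarithmic in $T$. Hence the likelihood ratio of the two laws of $Y$ has the form $1+G_1+G_2$, with $\mathbb E|G_1|=o(T^{-\vartheta})$ and $\mathbb EG_2^2=o(T^{-\vartheta})$. The claim follows from
$$\big(\sqrt{1+G_1+G_2}-1\big)^2\le\min\big\{|G_1+G_2|,\ (G_1+G_2)^2\big\}\le2|G_1|+4G_2^2.\qquad∎$$

*Proof of the lower bounds in Theorem 3.4.* The bound $n^{-1/2}$ is contained in (5.2). Let $W_{L,l}$ be a union of $l$ translates of $D_L$ at mutual distance greater than $m$, so that $n=lL^d$. The sample consists of $l$ independent copies of $\Pi Z$, with $N=L+m-1$.

Fix $L$ and $0<\vartheta<2s+2^{d+1}c$, and take $T=n^{1/\vartheta}$. The squared Hellinger distance is subadditive over products. So Proposition 5.6 shows that $\|\mathbb P_1^W-\mathbb P_0^W\|\to0$ for $W=W_{L,l}$ as $l\to\infty$. By (5.1), $\mathcal R(W_{L,l})\gtrsim n^{-(s+r)/\vartheta}$ for large $l$.

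Since $\vartheta$ is arbitrary, we can choose for each $L$ a number $l(L)$ with
$$\mathcal R(W_{L,l(L)})\ge n^{-\frac{s+r}{2s+2^{d+1}c}-\frac1L}.$$
These windows satisfy $|\partial W|/|W|\le(1+2/L)^d-1\to0$, so they are regularly growing. Together with (5.2) and Section 4.2, this proves Theorem 3.4. ∎

## A Appendix

### A.1 Proof of Lemma 3.3

By the Sobolev embedding, $k(z)\le c+Cz^\gamma$ on $(0,1]$ for some $\gamma>0$. With Assumption 3.1(3) we obtain
$$-\log|\varphi(t)|=\int_0^\infty(1-\cos tz)\frac{k(z)}z\,dz\le c\int_0^1\frac{1-\cos tz}z\,dz+C\le c\log(1+|t|)+C' .$$

The variable $Z_0$ is the sum of the points of a Poisson process with intensity $v_0$. The points below $h/(2R)$ have expected sum at most $h/2$. So their sum is at most $h$ with probability at least $1/2$. Independently, there is no larger point with probability $\exp(-\int_{h/(2R)}^\infty v_0)\gtrsim h^c$.

Finally, each cumulant $\int z^{j-1}k(z)\,dz$, $j\ge1$, is bounded on $\mathcal K$. ∎

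### A.2 Proof of Lemma 5.1

Let $T\ge2$, and fix $r'\in(0,r)$ with $r'>r-1$. We have $|\mathcal Fw(t)|=\varepsilon T^{-s-1/2}|t/T|^K|\mathcal F\chi(t/T)|$. On the support of $w$, the function $u$ agrees with a fixed $C_c^\infty$ function. Therefore
$$\|w\|_1\lesssim\varepsilon T^{-s-1/2},\qquad\|uw\|_\infty+\|uw\|_{H^s}\lesssim\varepsilon,\qquad\|uw\|_{H^{-r'}}\lesssim\varepsilon T^{-s-r'}.$$

(a) Put
$$k_1=k_0+u\sum_{l\ge1}\frac{(-1)^{l-1}}l\,w^{*l}=k_0+\sum_{l\ge1}(-1)^{l-1}(uw)*w^{*(l-1)}.$$
The $l$-th term of the last series is supported in $[l/2,3l/2]$. Its supremum norm and its $H^s$-norm are $O(\varepsilon\|w\|_1^{l-1})$. For small $\varepsilon_0$ we get $|k_1-k_0|\le k_0$ and $\|k_1-k_0\|_{H^s}\le R/2$. Also $k_1=k_0$ near the origin, so $k_1\in\mathcal K$.

Since $\int w=0$, the characteristic exponent changes by $\log(1+\mathcal Fw)$. So the new density is $p+p*w$.

By Assumption 3.2(2), $\langle v,uw\rangle=\varepsilon T^{-s-r}$ for large $T$. The terms with $l\ge2$ contribute at most a multiple of
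$$\|v\|_{H^{r'}}\|uw\|_{H^{-r'}}\|w\|_1\lesssim\varepsilon T^{-s-r'-1}=o(\varepsilon T^{-s-r}).$$

(b) The function $p*w$ vanishes for $z\le1-1/T$. For $|z-1|\le2/T$ it is bounded by a multiple of $\varepsilon T^{1/2-s}\int_0^{3/T}p\lesssim\varepsilon T^{1/2-s-c}$. For $z>1+2/T$, integrating by parts $K$ times gives
$$|p*w(z)|\lesssim\varepsilon T^{-1/2-s-K}\big(1+(z-1)^{-K}\big)\,p(z-1).$$
Since $K\ge c$, these bounds combine to
$$|\sigma(z)|\lesssim\varepsilon T^{1/2-s-c}\Big(\frac1{1+T|z-1|}+\frac1T\Big)\mathbf 1\{z>1/2\}.$$
This implies (b) for small $\varepsilon_0$, because $s>1/2$ and $p$ is bounded on $(1/2,\infty)$.

(c) Take $F=\varepsilon T^{1/2-s-K}\,p*\chi(T(\cdot-1))$. ∎
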